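# ALL-TIME DIFFUSION APPROXIMATION FOR ANALYTIC RANDOM DIFFERENTIAL EQUATIONS, WITHOUT ELLIPTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract** We study equations $\dot x=\epsilon(t)[V_0(x)+\sum_i\xi_i(t)V_i(x)]$ with arbitrary real analytic vector fields. The noise $\xi$ is bounded, centered and stationary, with nonsingular asymptotic covariance and $\beta$-mixing rate $O(t^{-\gamma})$, $\gamma>1$. For a gain proportional to $t^{-\rho}$ with $\max(\frac12,\frac2{1+\gamma})<\rho\le1$, we couple the solution with an explicit diffusion. With probability tending to one as the starting time grows, the two stay within $o(\epsilon(t)^{1/2})$ for as long as the solution remains in a given compact set, which may be forever. No stability, ellipticity or bracket rank condition is imposed. Polynomial examples show that the lower bound on $\rho$ cannot be decreased. We apply the result to a BCM neuron with linearly independent input patterns.

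## 1. Introduction

Averaging theory compares a random equation $\dot x=\epsilon H(x,\omega,t)$ with the equation obtained by taking the mean of $H$. Over times of order $1/\epsilon$ the difference is of order $\sqrt\epsilon$ and asymptotically Gaussian (Khasminskii, 1966). Geman (1979) carried the comparison to the infinite interval for a restricted class of systems. Intrator (1990) proposed to remove the restriction by letting the gain decrease like $t^{-\rho}$, with $\rho$ matched to the mixing rate. His argument uses a uniform bound on the derivative of the averaged flow, which is not among his hypotheses. Some such condition is needed, since an averaged trajectory can rest at an unstable equilibrium from which the noise expels the random one. Two questions remain. What does the random solution follow for all time, when nothing is assumed about the dynamics? How must the gain be matched to the mixing?

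The natural candidate is a diffusion of the kind proposed by Hasselmann (1976). Pathwise approximations of this type are known over times of order $1/\epsilon$ (Kifer, 2003, 2022); see also Konakov, Kucher and Mammen (2026) for couplings on bounded intervals. Approximations uniform in time are given by Feng et al. (2020) under strong convexity, and by Xie and Zhang (2026) for multiscale diffusions.

If the diffusion is elliptic, a small discrepancy can be removed by adding a drift, at a price given by Girsanov's theorem. Learning rules are often far from elliptic. In Section 4 the noise has deficient rank everywhere and vanishes at every equilibrium. An error in a direction that the noise cannot reach cannot be removed, and an unstable flow may amplify it however small it is.

In this paper we answer both questions for all analytic vector fields, for bounded mixing noise with nonsingular asymptotic covariance, up to the exit time from a compact set. Theorem 3.1 gives a coupling whose error is below the scale $\sqrt\epsilon$ of the fluctuations. Near a common zero of the fields the error is also proportional to the distance from that zero. For mixing rate $t^{-\gamma}$ the coupling extends to the infinite interval when $\rho_*<\rho\le 1$, where
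$$\rho_*=\max\Big(\frac12,\frac2{1+\gamma}\Big).$$
For every $0<\rho<\rho_*$, Theorem 3.7 gives a polynomial system for which, under any coupling, the two processes are almost surely not asymptotic. Section 4 proves almost sure selectivity for a BCM neuron whose patterns are linearly independent and have nonnegative inner products, from an explicit open set of initial weights.

The proof transfers each discrepancy to the iterated integrals of the noise, which live in a nilpotent group. There the next piece of Brownian motion can absorb it. Finite generation of the Lie brackets ensures that even the truncation error lies in a direction that can be absorbed.

Several ingredients are borrowed. Paying for a correction with relative entropy comes from asymptotic coupling (Hairer, Mattingly and Scheutzow, 2011; see also Altschuler and Chewi, 2024). Iterated integrals were coupled by Davie (2014) and, for mixing processes, by Friz and Kifer (2021) and Kifer (2023). Combining Gaussian replacement with an entropy bound on transport follows Zhai (2018). For transport bounds on dependent sums see Dedecker, Merlevède and Rio (2023) and Hafouta and Leppänen (2026). Lemma 3.3 iterates the delay argument of Geman and Intrator, which produces the ordered cumulants of Terwiel (1974). Condition 4 below is akin to that of Kusuoka and Stroock (1987), and the lifting in Lemma 3.5 follows Androulidakis and Skandalis (2009).

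## 2. Formulation and preliminary results

Let $\xi(t)$, $t\in\mathbb R$, be an $\mathbb R^d$-valued process with right continuous paths having left limits, and let $\mathcal F_t=\sigma(\xi(r):r<t)$. Let $\beta(\delta)$ be the supremum over $t$ of the total variation distance between the joint law of $\xi|_{(-\infty,t]}$ and $\xi|_{[t+\delta,\infty)}$ and the product of their laws. This is the Type II coefficient of Geman and Intrator. For smooth vector fields $V_0,\dots,V_d$ on $\mathbb R^n$, consider
$$\dot x=\epsilon(t)\Big[V_0(x)+\sum_{i=1}^d\xi_i(t)V_i(x)\Big].\tag{2.1}$$
A *noise bracket* is a field $[V_{i_1},[\dots,[V_{i_{k-1}},V_{i_k}]]]$ with $k\ge1$ and $i_k\ge1$. Fix a compact set $K\subset\mathbb R^n$, and assume:

1. $\xi$ is bounded, $E\xi(t)=0$, the law of $\xi$ is invariant under integer shifts, and $\beta(\delta)\le C(1+\delta)^{-\gamma}$ for some $\gamma>1$.
2. With $\Gamma_{ij}=\int_0^1\!\int_0^\infty E[\xi_i(t-r)\xi_j(t)]\,dr\,dt$, the matrix $\Gamma+\Gamma^T$ is positive definite. After a linear change of $\xi$ and of $V_1,\dots,V_d$, we take it to be the identity.
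3. $\epsilon$ is smooth, positive and nonincreasing on $[1,\infty)$, and $|\epsilon^{(j)}|\le C_j\epsilon^{j+1}$ for all $j\ge1$.
4. There are noise brackets $U_1,\dots,U_q$, including $V_1,\dots,V_d$, such that near $K$ all $[V_0,U_j]$ and $[U_i,U_j]$ are combinations of $U_1,\dots,U_q$ with smooth coefficients.

Condition 3 holds for $\epsilon(t)=\epsilon_1t^{-\rho}$, $0\le\rho\le1$. **Condition 4 holds for all real analytic fields and all $K$.** Indeed, the ring of germs of analytic functions on a closed cube is Noetherian (Frisch, 1967), so finitely many noise brackets generate all the others over this ring.

The approximating diffusion is
$$dY=\epsilon V_0(Y)\,dt+\epsilon\sum_{i=1}^dV_i(Y)\circ dW^i+\frac{\epsilon^2}2\sum_{i,j=1}^d\Gamma_{ij}[V_i,V_j](Y)\,dt.\tag{2.2}$$
We write $U_a=\sum a_jU_j$ for $a\in\mathbb R^q$, and $\exp(U_a)$ for the time one map of this field. Relative entropy is denoted by $H(\cdot|\cdot)$.

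We shall use three known results.

**Theorem** (Goldstein, 1979; Berbee, 1979; see Rio, 2017, Chapter 5). On an enlarged space there are a copy $\xi^*$ of $\xi$, independent of $\mathcal F_0$, and an integer random variable $\vartheta\ge1$, such that $\xi^*=\xi$ on $[\vartheta,\infty)$ and $P(\vartheta>k)\le\beta(k)$ for $k\ge 1$. Also, $k$ segments of $\xi$ separated by gaps $\delta$ can be coupled with independent copies, with failure probability at most $k\beta(\delta)$.

**Theorem** (Föllmer, 1986). If a law has finite entropy $H$ relative to Wiener measure, then under it the coordinate process is a Brownian motion plus $\int b\,dt$, where $b$ is adapted and $E\int|b|^2dt=2H$.

**Theorem** (Malliavin; see Hairer, 2011). Let $Z$ solve an autonomous Stratonovich equation with polynomial coefficients. Suppose that $Z$, the derivatives of its flow and the inverse Jacobian have all moments, uniformly on $[0,1]$, and that its noise brackets span at every point. Then for every differential operator $\mathcal D$ with polynomial coefficients there is $\Xi\in L^2$ such that $E\,\mathcal DF(Z_1)=E[F(Z_1)\Xi]$ for all $F\in C_b^\infty$.

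### Iterated integrals

Fix an integer $R\ge2$. In the tensor algebra on letters $e_0,\dots,e_d$, discard words longer than $R$ and declare the others orthonormal. Let $\mathfrak g$ be the Lie algebra generated by the letters and $\mathfrak n$ the ideal generated by $e_1,\dots,e_d$, so that $\mathfrak g=\mathbb Re_0\oplus\mathfrak n$. Put $\mathbf G=\exp\mathfrak g$ and $\mathbf N=\exp\mathfrak n$. The *signatures* of the noise and of Brownian motion are the $\mathbf G$-valued solutions, starting at $1$, of
$$dS=S\Big(e_0+\sum\xi_ie_i\Big)dt,\qquad dB=B(e_0+e_*)\,dt+\sum Be_i\circ dW^i,$$
where $e_*=\frac12\sum\Gamma_{ij}[e_i,e_j]$. Signatures of successive intervals multiply. We use the following notation.

1. $g\mapsto g^{(N)}$ is the automorphism that divides $e_0$ by $N$ and the other letters by $\sqrt N$. Thus $B_t^{(N)}$ has the law of $B_{t/N}$.
2. For $g,g'$ in the same coset of $\mathbf N$, $\Delta(g,g')$ is the left invariant Riemannian distance in $\mathbf N$ from $1$ to $g^{-1}g'$. Put $\Delta_N(g,g')=\Delta(g^{(N)},g'^{(N)})$. Then
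$$\Delta_N\le\sqrt{M/N}\,\Delta_M\qquad(M\le N).\tag{2.3}$$
3. $X_u$ is the left invariant field of $u\in\mathfrak g$, and $X_i=X_{e_i}$. Fix a basis of $\mathfrak g$. Then $|D^k\phi|=\max|X_{u_1}\cdots X_{u_k}\phi|$ over basis elements, and $\|\phi\|_J=\max_{k\le J}\sup|D^k\phi|$.
4. $Q_t\phi(g)=E\phi(gB_t)$. Its generator is $\mathcal L=X_0+\sum\Gamma_{ij}X_iX_j$.

A left invariant derivative passes through $Q_t$ by means of $\mathrm{Ad}(B_t^{-1})$, which has all moments. Hence, for $t\le1$,
$$|D^kQ_t\phi|^2\le C_k\,Q_t|D^k\phi|^2.\tag{2.4}$$
Moreover, for $u_1,\dots,u_k\in\mathfrak n$ and bounded Borel $f$,
$$|X_{u_1}\cdots X_{u_k}Q_1f|\le C_k|u_1|\cdots|u_k|\,(Q_1f^2)^{1/2}.\tag{2.5}$$
To see this, apply Malliavin's theorem to $Z_t=e^{-te_0}B_t$ in exponential coordinates on $\mathbf N$. Its flow $z\mapsto e^{-te_0}zB_t$ is polynomial, so the moment conditions hold. Its noise fields are $X_1,\dots,X_d$, and the bracket of its drift with $X_u$ is $X_{[e_0+e_*,u]}$, so its noise brackets span $\mathfrak n$. For smooth $f$ the derivative in (2.5) is $E\,\mathcal DF(Z_1)$, where $F(z)=f(ge^{e_0}z)$ and $\mathcal D$ does not depend on $g$. This proves (2.5), and Borel $f$ follow by approximation.

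## 3. Approximation on the infinite interval

Put $\kappa_0=\min(1,\frac{\gamma-1}2)$, so that $\rho_*=1/(1+\kappa_0)$.

**Theorem 3.1** Assume conditions 1–4, and let $0<\kappa<\kappa_0$. There are $c,C>0$, depending on the gain only through the $C_j$, with the following property. Let $s\ge1$ be an integer and $s<T\le\infty$. Let $x$ solve (2.1) from an $\mathcal F_s$-measurable point $x(s)\in K$, and let $T_K$ be its exit time from $K$. On an enlarged space there is a Brownian motion $W$, independent of $\mathcal F_s$, such that the solution of (2.2) with $Y(s)=x(s)$ satisfies
$$Y(t)=\exp(U_{a(t)})\,x(t),\quad |a(t)|\le C\epsilon(t)^{\frac12+c},\qquad\text{for all } s\le t<T\wedge T_K,\tag{3.1}$$
except on an event of probability at most
$$C\Big(\epsilon(s)^\kappa+\int_s^T\epsilon(t)^{1+\kappa}dt\Big)^{1/2}.\tag{3.2}$$

By Gronwall's inequality, (3.1) gives
$$|x(t)-Y(t)|\le C\epsilon(t)^{\frac12+c}\sum_j|U_j(x(t))|.\tag{3.3}$$
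The sum is bounded on $K$. It is $O(|x(t)-x_*|)$ if $V_0,\dots,V_d$ vanish at a point $x_*\in K$.

The proof rests on four lemmas. Say that a law $\nu$ is *$\zeta$-close* to a law $\mu$ if
$$|\nu(f)-\mu(f)|\le\zeta\|f\|_{L^2(\mu)}+\zeta^2\sup|f|$$
for all bounded measurable $f$. By (2.5) and Taylor's formula,
$$\text{the law of }uB_1\text{ is }C\Delta(1,u)\text{-close to that of }B_1\quad(u\in\mathbf N,\ \Delta(1,u)\le2).\tag{3.4}$$

**Lemma 3.2** If $\nu$ is $\zeta$-close to $\mu$, there is a law $\nu'$, within total variation distance $3\zeta^2$ of $\nu$, such that $d\nu'/d\mu\le3$ and $H(\nu'|\mu)\le3\zeta^2$.

*Proof:* Let $p=d\nu/d\mu$, with $p=\infty$ on the singular part, and take $f=(p-1)\wedge1$. Then
$$I:=\nu(f)-\mu(f)=\int_{p\le2}(p-1)^2d\mu+(\nu-\mu)(p>2)\ge\mu(f^2).$$
Thus $I\le\zeta\sqrt I+\zeta^2$, and $I\le3\zeta^2$. Put $b=1-\mu(p\wedge2)=(\nu-2\mu)(p>2)\le I$, and let $\nu'$ have density $(p\wedge2)+b$. Its distance from $\nu$ is at most $b$. Its entropy is at most $\mu((f+b)^2)=\mathrm{Var}_\mu f\le I$. $\diamond$

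**Lemma 3.3** Let $0<\kappa<\kappa_0$. There are $J,C$ such that for all real $N\ge1$, all $0\le M\le N$ and all $\phi$ with bounded left invariant derivatives of every order $k\ge 0$,
$$|E\phi(S_M^{(N)})-E\phi(B_{M/N})|\le CN^{-\kappa/2}\big\||D^3\phi|(B_{M/N})\big\|_{L^2}+CN^{-\kappa}\|\phi\|_J.$$

*Proof:* Decrease $\gamma$ so that $1+2\kappa<\gamma<3$ and $\gamma\ne2$. Define a delay $\ell\ge1$ by $N^{1/2}\ell^{-\gamma}=N^{-\kappa}$. Then $\ell/\sqrt N$ is a negative power of $N$. Put $G_t=S_t^{(N)}$, $\pi_t(\phi)=E\phi(G_t)$ and $\xi_0=N^{-1/2}$, so that
$$\dot\pi_t(\phi)=N^{-1/2}\sum_{i=0}^dE[\xi_i(t)X_i\phi(G_t)].$$
Given letters $i_1,i_2,\dots$ and times $t=t_1\ge t_2\ge\cdots$, define
$$Z_1=\xi_{i_1}(t_1),\qquad b_k=EZ_k,\qquad Z_{k+1}=\xi_{i_{k+1}}(t_{k+1})(Z_k-b_k).$$
For each $j<k$, $b_k$ is the covariance of $Z_j$ with a bounded function of $\xi(t_{j+1}),\dots,\xi(t_k)$. Hence $|b_k|\le C\beta(g)$, where $g$ is the largest gap $t_j-t_{j+1}$. Integrating over all gaps in $[0,\ell]$ gives, for $k\ge2$,
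$$\int|b_k|\le C\ell^{(k-1-\gamma)^+},\qquad\int(t-t_k)|b_k|\le C\ell^{(k-\gamma)^+}.\tag{3.5}$$

With $t'=(t_k-\ell)^+$, the equation for $G$ yields
$$\begin{aligned}E[Z_k\psi(G_{t_k})]={}&b_k\pi_{t_k}(\psi)+E[(Z_k-b_k)\psi(G_{t'})]\\&+N^{-1/2}\sum_{i_{k+1}}\int_{t'}^{t_k}E[Z_{k+1}X_{i_{k+1}}\psi(G_{t_{k+1}})]\,dt_{k+1}.\end{aligned}$$
The middle term is at most $C\beta(\ell)\sup|\psi|$; it vanishes if $t'=0$. Iterate $k_0$ times, where $(\ell/\sqrt N)^{k_0}\le N^{-2}$. We obtain
$$\dot\pi_t(\phi)=\sum_{k\le k_0}N^{-k/2}\sum_{i_1,\dots,i_k}\int b_k\,\pi_{t_k}(X_{i_k}\cdots X_{i_1}\phi)+O(N^{-1-\kappa}),$$
with integration over gaps in $[0,\ell]$ such that $t_k\ge0$. Here and below, errors carry a factor $\|\phi\|_J$ for a fixed large $J$. By (3.5), $\dot\pi_t(\phi)=O(N^{-1})$.

We now simplify the sum.

- The term $k=1$ is $N^{-1}\pi_t(X_0\phi)$. Terms with $k=2$ containing the letter $0$ vanish.
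- Terms with $k\ge4$, and terms with $k=3$ containing the letter $0$, are $O(N^{-2}\ell^{3-\gamma})=O(N^{-1-\kappa})$.
- For $k=2,3$, replacing $\pi_{t_k}$ by $\pi_t$ causes an error of the same order, by (3.5) and the bound on $\dot\pi$.
- For $k=2$, extending the gap to $[0,\infty)$ causes an error $O(N^{-1}(1+\ell\wedge t)^{1-\gamma})$. Its integral over $[0,N]$ is $O(N^{-\kappa})$.

Thus, up to an error bounded by a function with integral $O(N^{-\kappa})$,
$$\dot\pi_t(\phi)=N^{-1}\pi_t(\mathcal L_t\phi+\mathcal M_t\phi).$$
The coefficients of $\mathcal L_t$ are bounded and 1-periodic, and their means are those of $\mathcal L$. The operator $\mathcal M_t$ is a combination of the $X_iX_jX_k$ with coefficients $O(N^{-1/2}\ell^{(2-\gamma)^+})=O(N^{-\kappa/2})$.

Apply this to $\phi_t=Q_{(M-t)/N}\phi$, whose norms are controlled by (2.4). The coefficients of $\mathcal L_t-\mathcal L$ have bounded primitives, and $\pi_t(X_iX_j\phi_t)$ has derivative $O(N^{-1})$. Integration by parts shows that $\mathcal L_t-\mathcal L$ contributes $O(N^{-1})$. Therefore
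$$\pi_M(\phi)-E\phi(B_{M/N})=N^{-1}\int_0^M\pi_t(\mathcal M_t\phi_t)\,dt+O(N^{-\kappa}).$$
In particular the left side is $O(N^{-\kappa/2})$, for every $M$ and $\phi$. Using this bound for the test function $\mathcal M_t\phi_t$, we may replace $\pi_t$ in the integral by the law of $B_{t/N}$, with error $O(N^{-\kappa})$. Now apply (2.4) with $k=3$. $\diamond$

**Lemma 3.4** Let $0<\kappa<\kappa_0$ and let $N$ be a power of $2$. On an enlarged space there is $B'$, distributed as $B_N$ and independent of $\mathcal F_0$, with
$$E[\Delta_N(S_N,B')^2\wedge1]\le CN^{-\kappa}.\tag{3.6}$$
Also, for each $\eta>0$,
$$P\Big(\max_{t\le N}\Big|\int_0^t\xi\Big|>N^{\frac12+\eta}\Big)\le C_\eta N^{-\kappa}.\tag{3.7}$$

*Proof:* For (3.7), cut $[0,N]$ into intervals of length $\lceil\sqrt N\rceil$. Replace the integrals over the even intervals by independent copies, and likewise for the odd ones. This fails with probability $O(N^{(1-\gamma)/2})$. Each integral has size and variance $O(\sqrt N)$, so Bernstein's inequality gives (3.7).

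For (3.6), fix a small $\eta>0$ and let $M\le N$. Apply Lemma 3.3 at scale $L$ to a smooth function with values in $[0,1]$, equal to $0$ near the identity and to $1$ off a compact set. The probability that $B_t$ lies outside a given neighborhood of the identity is $O(t^j)$ for every $j$. Hence, for $MN^\eta\le L\le N^2$,
$$S_M^{(L)},\ B_M^{(L)},\ B_{2M}^{(L)}\text{ lie in a fixed compact set, except with probability }CL^{-\kappa}.\tag{3.8}$$
Measure the cost of a coupling by the $L^2$ norm of $\Delta_N\wedge1$. For $M$ a power of $2$, let $w(M)$ be the infimal cost of coupling $S_M$ with a copy of $B_M$. Let $w^*(M)$ be the infimum when the copy must be independent of $\mathcal F_0$. By (2.3), $w^*(1)\le CN^{-1/2}$.

*Step 1: removing the past.* Let $S^*$ be the signature of $\xi^*$, and put $\sigma=\vartheta\wedge M$. Then
$$S_M^{-1}S_M^*=g^{-1}(S_\sigma^{-1}S_\sigma^*)g,\qquad g=S_\sigma^{-1}S_M.$$
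Suppose $\sigma\le\sqrt N$. Since $\xi$ is bounded, $\Delta_{\sigma^2}(S_\sigma,S_\sigma^*)\le C$, so $\Delta_N(S_\sigma,S^*_\sigma)\le C\sigma/\sqrt N$. By (3.8) with $L=N^{1+\eta}$, conjugation by $g$ multiplies this distance by at most $CN^{C\eta}$, except with probability $CN^{-\kappa}$. Finally $E[(\vartheta^2/N)\wedge1]\le CN^{-\kappa}$. Coupling $S_M^*$ with $B_M$ by an independent randomization, we get
$$w^*(M)\le w(M)+CN^{C\eta-\kappa/2},\tag{3.9}$$
where the constant in the exponent depends only on $R$.

*Step 2: doubling.* Let $2M\le N$. Replace the signature of $[M,2M]$ by a copy $B''$ of $B_M$ independent of $\mathcal F_M$. By stationarity and left invariance, this moves $S_{2M}$ to $S_MB''$ at a cost arbitrarily near $w^*(M)$. Let $\nu$ be the law of $(S_MB'')^{(M)}$ and $\mu$ that of $B_2$.

We claim that $\nu$ is $CM^{-\kappa/2}$-close to $\mu$. Given $f$, apply Lemma 3.3 at scale $M$ to
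$$\phi(g)=\chi(g_0)\,Q_1f(ge^{(1-g_0)e_0}),$$
where $g_0$ is the coefficient of $e_0$ in $g$, and $\chi\in C_c^\infty(\mathbb R)$ satisfies $\chi(1)=1$. The field $X_0$ leaves the argument of $Q_1f$ fixed, and the fields of $\mathfrak n$ move it along fields of $\mathfrak n$. So (2.5) gives $\|\phi\|_J\le C\sup|f|$ and $\||D^3\phi|(B_1)\|_{L^2}\le C\|f\|_{L^2(\mu)}$. This proves the claim.

Take $\nu'$ from Lemma 3.2, and weight Wiener measure on $[0,2]$ by $(d\nu'/d\mu)(B_2)$. Under the new law $B_2$ has law $\nu'$. By Föllmer's theorem $W=\bar W+\int b\,dt$, with $\bar W$ Brownian and $E\int|b|^2\le CM^{-\kappa}$. Let $\bar B$ be the signature of $\bar W$. The product rule gives
$$d(B\bar B^{-1})=(B\bar B^{-1})\,\mathrm{Ad}(\bar B)\Big(\sum b_ie_i\Big)dt.$$
Conjugating this path by $\bar B_2$, we find
$$\Delta(\bar B_2,B_2)\le\Lambda\int_0^2|b|\,dt,\qquad\Lambda=\sup_{t\le2}\|\mathrm{Ad}(\bar B_2^{-1}\bar B_t)\|.$$
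Since $\Lambda$ has all moments, $P(\Lambda>N^\eta)\le C/N$.

Glue this coupling to a maximal coupling of $\nu$ and $\nu'$, and undo the scaling. Let $D$ be the resulting value of $\Delta_N\wedge1$. Let $A$ be the event that the maximal coupling fails, so that $P(A)\le CM^{-\kappa}$. By (2.3),
$$E[D^2;A^c]\le C(M/N)N^{2\eta}M^{-\kappa}+C/N\le CN^{2\eta-\kappa}.$$
By (3.8) and (2.3), $P(D^2>CL/N)\le CL^{-\kappa}$ for $MN^\eta\le L\le N$. As $\kappa<1$, this gives
$$E[D^2;A]\le C\frac{MN^\eta}NM^{-\kappa}+\frac CN\int_0^NL^{-\kappa}dL\le CN^{\eta-\kappa}.$$
Thus $w(2M)\le w^*(M)+CN^{\eta-\kappa/2}$.

Together with (3.9), this yields $w^*(N)\le C(1+\log N)N^{C\eta-\kappa/2}$. Since $\eta>0$ and $\kappa<\kappa_0$ are arbitrary, (3.6) follows. $\diamond$

We next let the group act on $\mathbb R^n$. Put $\tilde V_0=\partial_t+\epsilon(t)V_0$ and $\tilde V_i=\epsilon(t)V_i$ for $i\ge1$. For $u\in\mathbf N$, substitute these fields for the letters in the Lie polynomial $\log u$. The result has no $\partial_t$ component. Let $\Phi_t^u$ be its time one map, with $t$ frozen.

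Fix $0<\alpha<\frac12$. Let $r$ be the greatest length of the brackets $U_j$, and **choose $R$ with $\alpha R\ge r+2$.**

**Lemma 3.5** Let $\epsilon_0=\epsilon(t_0)$ be sufficiently small, let $\epsilon_0^{\alpha-1}\le N\le2\epsilon_0^{\alpha-1}$, and put $t_1=t_0+N$. Suppose that
$$x(t_0)\in K,\qquad Y(t_0)=\Phi_{t_0}^v\Phi_{t_0}^ux(t_0),\qquad\Delta_N(1,u)\le1,\quad\Delta_N(1,v)\le1.$$
There is a set $\mathcal G$ of Brownian paths on $[t_0,t_1]$, depending measurably on $x(t_0),u,v$ and of Wiener measure at least $1-\epsilon_0$, with the following property. Let $S,B$ be the signatures over this interval, and put $u'=S^{-1}uvB$. If
$$W\in\mathcal G,\qquad\max_{t_0\le t\le t_1}\Big|\int_{t_0}^t\xi\Big|\le N^{\frac12+\frac\alpha4},\qquad\Delta_N(1,u')\le1,\tag{3.10}$$
then (3.1) holds on $[t_0,t_1]$ with $c=\alpha/4$, and
$$Y(t_1)=\Phi_{t_1}^{v'}\Phi_{t_1}^{u'}x(t_1)\quad\text{for some }v'\in\mathbf N\text{ with }\Delta_N(1,v')\le\epsilon_0.$$

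*Proof: Step 1: lifting.* Put $\Psi(a,z)=\exp(U_a)z$, for small $a$ and for $z$ near $K$. Pull the vectors $U_j$ and $V_0$ back to $z$ along the flow of $U_a$. By condition 4, their derivatives along this flow are combinations of the pulled back $U_l$, with smooth coefficients that vanish at $a=0$. Solving this linear system and using variation of constants gives
$$\partial_{a_j}\Psi=\sum_lA_{jl}(a,z)U_l(\Psi),\qquad D_z\Psi\,V_0(z)=V_0(\Psi)+\sum_lb_l(a,z)U_l(\Psi),$$
with $A,b$ smooth and $A(0,z)=I$. Hence the fields
$$\hat U_l=\sum_j(A^{-1})_{lj}\partial_{a_j},\qquad\hat V_0=V_0(z)\cdot\partial_z-\sum_lb_l\hat U_l$$
are $\Psi$-related to $U_l$ and $V_0$. Equations (2.1) and (2.2), and the maps $\Phi^u_t$, therefore lift to $(a,z)$-space. The lifted maps fix $z$, and both lifted equations move $z$ by $\dot z=\epsilon V_0(z)$.

The $\hat U_l$ form a frame on each set $\{z=\text{const}\}$. By the inverse function theorem, for small $a,a'$,
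$$\Psi(a',z)=\exp(U_{a''})\Psi(a,z)\quad\text{with }|a''|\le C|a-a'|.\tag{3.11}$$
For the estimates below, cut off the lifted fields outside a neighborhood of $\{0\}\times K$. Under (3.10) the paths will not reach the cutoff.

*Step 2: closeness inside the interval.* Put $h=\epsilon_0N\asymp\epsilon_0^\alpha$ and $\lambda=\epsilon_0\sqrt N\le h$. Use $\epsilon_0(t-t_0)$ as the time coordinate. By condition 3, $\epsilon(t)/\epsilon_0=1+O(h)$, and the fields $\tilde V_i/\epsilon_0$ and their lifts have uniformly bounded derivatives of each order. Thus $N\tilde V_0$ is $O(h)$ and $\sqrt N\tilde V_i$ is $O(\lambda)$ for $i\ge1$, together with their derivatives.

Start the lift $\hat x$ at $p=(0,x(t_0))$. Start $\hat Y$ at the image of $p$ under the lifts of $\Phi_{t_0}^u$ and $\Phi_{t_0}^v$. This point is within $O(\lambda)$ of $p$, since every word occurring in $\mathfrak n$ contains a noise letter. Let $\hat y$ be the lifted averaged solution from $p$.

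Integration by parts, (3.10) and Gronwall's inequality give $|\hat x-\hat y|\le C\lambda N^{\alpha/4}$. The Burkholder inequality gives $\sup|\hat Y-\hat y|=O(\lambda)$ in every $L^k$. We require in $\mathcal G$ that this supremum be at most $\lambda N^{\alpha/4}$. Now $\hat x$ and $\hat Y$ have the same $z$-coordinate, and $\lambda N^{\alpha/4}\le C\epsilon_0^{1/2+\alpha/4}$. So (3.11) gives (3.1).

*Step 3: the endpoint.* Compare two routes from $p$. The first applies $u$, then $v$, then the diffusion. The second applies the random equation and then $u'$. Their signatures agree, since $uvB=Su'$.

Expand the coordinate function $a$ to order $R$ along each piece of a route, starting with the last piece. For the diffusion use the Stratonovich–Taylor formula. For a route with total signature $g$ this gives
$$a(\text{endpoint})=\sum_{k\le R}\ \sum_{i_1,\dots,i_k}\langle g,e_{i_1}\cdots e_{i_k}\rangle\,(\tilde V_{i_1}\cdots\tilde V_{i_k}a)(t_0,p)+\text{remainder},$$
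where the fields are lifted. Each letter contributes a factor $O(h)$. The remainder is thus $O(h^{R+1})$ for the second route, and $O(h^{R+1})$ in every $L^k$ for the first.

We require in $\mathcal G$ that the latter remainder be at most $h^R$. By Markov's inequality with $k$ large, the two requirements leave Wiener measure at least $1-\epsilon_0$. On $\mathcal G$ the two endpoints have the same $z$, and their $a$-coordinates differ by $O(h^R)$. By (3.11),
$$Y(t_1)=\exp(U_{a''})\Phi_{t_1}^{u'}x(t_1),\qquad|a''|\le C\epsilon_0^{r+2}.$$

By induction on $k$, a noise bracket of length $k$ in the fields $\tilde V_i/\epsilon_0$ equals $(\epsilon/\epsilon_0)^k$ times the same bracket in the $V_i$, plus shorter noise brackets with bounded coefficients depending only on $t$. Inverting this triangular system, we find $l_j\in\mathfrak n$ whose field at time $t_1$ is exactly $U_j$, with $|l_j|\le C\epsilon_0^{-r}$. Take $v'=\exp\sum a''_jl_j$. Then $\Phi_{t_1}^{v'}=\exp(U_{a''})$ and $\Delta_N(1,v')\le C\epsilon_0^2\le\epsilon_0$. $\diamond$

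*Proof of Theorem 3.1:* We may assume that $\epsilon(s)$ is small, since otherwise (3.2) exceeds one. We may also cut off the fields outside a neighborhood of $K$. Choose $\kappa'\in(\kappa,\kappa_0)$, then $\alpha$ with $(1-\alpha)\kappa'\ge\kappa+\alpha$, and then $R$ as above. Put $t_0=s$ and $t_{k+1}=t_k+N_k$, where $N_k$ is the least power of $2$ not smaller than $\epsilon(t_k)^{\alpha-1}$. The $N_k$ are nondecreasing, and $N_k^{-\kappa'}\le N_k\epsilon(t_k)^{1+\kappa}$. Hence
$$\sum_{t_k<T}N_k^{-\kappa'}\le C\mathcal E,\qquad\mathcal E:=\epsilon(s)^\kappa+\int_s^T\epsilon^{1+\kappa}dt.\tag{3.12}$$

We construct a path $\tilde W$ one interval at a time, using fresh independent randomizations. Let $\mathcal H_k$ be generated by $\mathcal F_{t_k}$ and the randomizations used before $t_k$. Call step $k$ *active* if $t_k<T$, the points $x(t_0),\dots,x(t_k)$ lie in $K$, and no earlier step has failed. This event is in $\mathcal H_k$. At an inactive step, use a fresh Brownian path. At an active step we maintain the relation
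$$Y(t_k)=\Phi_{t_k}^{v_k}\Phi_{t_k}^{u_k}x(t_k),\qquad\Delta_{N_k}(1,u_k)\le1,\quad\Delta_{N_k}(1,v_k)\le1,$$
where $Y$ is driven by $\tilde W$ and $u_0=v_0=1$. The step has three parts.

1. Couple the noise signature $S^k$ of $[t_k,t_{k+1}]$ with $B'_k$ by Lemma 3.4, with exponent $\kappa'$. Realize $B'_k$ as a function of $\xi|_{(-\infty,t_{k+1})}$ and a fresh uniform variable. It is then independent of $\mathcal H_k$.
2. Given $\mathcal H_k$, the law of $(u_kv_k)^{-1}B_k'$ is $\zeta_k$-close to that of $B_{N_k}$, where $\zeta_k=C\Delta_{N_k}(1,u_kv_k)$, by (3.4). Couple it maximally with a variable $B^k$ having the law $\nu'$ of Lemma 3.2.
3. Draw the increments of $\tilde W$ on $[t_k,t_{k+1}]$ from Wiener measure conditioned on the signature being $B^k$.

Given $\mathcal H_k$, this piece of path has density at most $3$ and entropy at most $3\zeta_k^2$ relative to Wiener measure. In particular $Y$ is well defined on it.

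The step *fails* if $B^k\ne(u_kv_k)^{-1}B'_k$ or if (3.10) is violated. Otherwise Lemma 3.5 gives (3.1) on the interval. It also restores the relation, with $u_{k+1}=(S^k)^{-1}B_k'$ and $\Delta_{N_k}(1,v_{k+1})\le\epsilon(t_k)$.

Set $\zeta_k=0$ at inactive steps. Then $\zeta_0=0$, and (2.3) and (3.6) give $E\zeta_{k+1}^2\le CN_k^{-\kappa'}$. By (3.6), (3.7) and the density bound, step $k$ fails with probability at most $3E\zeta_k^2+3\epsilon(t_k)+CN_k^{-\kappa'}$. By (3.12), the probability of any failure is at most $C\mathcal E$.

It remains to replace $\tilde W$ by a Brownian motion. Compare the law of $(\xi|_{(-\infty,s)},\tilde W)$ with the product of its first marginal and Wiener measure. By the chain rule and convexity, the relative entropy is at most $3\sum E\zeta_k^2\le C\mathcal E$. By Pinsker's inequality, the total variation distance is at most $C\sqrt{\mathcal E}$. A maximal coupling given $\mathcal F_s$ now yields a Brownian motion $W$, independent of $\mathcal F_s$, with $P(W\ne\tilde W)\le C\sqrt{\mathcal E}$. On $\{W=\tilde W\}$ the two solutions of (2.2) coincide. This proves (3.2). $\diamond$

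Call a Borel property of paths *asymptotic* if it is shared by any two paths whose difference tends to zero.

**Corollary 3.6** Assume conditions 1 and 2, let the fields be real analytic, and let $\epsilon(t)=\epsilon_1t^{-\rho}$ with $\rho_*<\rho\le1$. For every compact $K$, (3.1) holds with $T=\infty$ and with probability tending to one as $s\to\infty$. If an asymptotic property has probability zero for (2.2) from every initial time and point, then a solution of (2.1) from any given initial point has probability zero of being bounded and having that property.

*Proof:* Choose $\kappa<\kappa_0$ with $\rho(1+\kappa)>1$. Then (3.2) tends to zero. For the second assertion, take a ball for $K$ and apply the theorem from $x(s)$, on the event $x(s)\in K$. Let $s\to\infty$, and then enlarge $K$. $\diamond$

For a constant gain, Theorem 3.1 gives the approximation over times $\epsilon^{-1-\kappa}$, for every $\kappa<\kappa_0$, with probability tending to one as $\epsilon\to0$. We now show that $\rho_*$ is the correct exponent.

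**Theorem 3.7** Let $\gamma>1$ and $\epsilon(t)=\epsilon_1t^{-\rho}$, with $0<\rho<\rho_*$. There are a scalar noise satisfying conditions 1 and 2, polynomial fields $V_0,V_1$, and a compact set $K$, with the following property. For every integer $s\ge1$ there is an initial point from which $x$ stays in $K$, while under every coupling with the solution of (2.2) from that point,
$$P(|x(t)-Y(t)|\to0)=0.$$

*Proof:* Use the slow time $\tau=\epsilon_1t^{1-\rho}/(1-\rho)$. For an odd integer $p$ and an integer $j$, consider
$$u'=-u+\xi,\quad v'=-v^2,\quad z_1'=u^p-jvz_1,\quad z_i'=z_{i-1}-jvz_i\quad(2\le i\le j),$$
starting from $u=0$, $v=1/\tau(s)$, $z=0$. The vector $(1,z)$ solves a linear equation with a polynomial matrix $A(u,v)$. Its normalization $Z=(1,z)/|(1,z)|$ solves $Z'=AZ-\langle AZ,Z\rangle Z$. Thus $x=(u,v,Z)$ solves a polynomial system (2.1) and stays in a fixed compact set. Explicitly,
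$$z_i(\tau)=\int_{\tau(s)}^\tau\Big(\frac\sigma\tau\Big)^j\frac{(\tau-\sigma)^{i-1}}{(i-1)!}\,u(\sigma)^p\,d\sigma.\tag{3.13}$$
We shall choose $\xi,p,j$ so that
$$P(z_1,\dots,z_j>0,\ z_j\ge1)\to1.\tag{3.14}$$

This suffices. Put $O=(z_1+\dots+z_j)/|(1,z)|$, a linear function of $Z$. Along a deterministic sequence of times, $\liminf O(x)>0$ almost surely. For the diffusion, replacing $W$ by $-W$ reverses the sign of $O$, so the same event has probability at most $\frac12$. Deleting the Brownian increments on a bounded interval changes $u$ by $O(e^{-\tau})$, and hence changes $z$ by $o(1)$, by (3.13). So the event is a tail event, and its probability is zero.

In both cases below, $\xi$ takes a constant value $\xi^k$ on $[k,k+1)$. Then $u(t)=\sum w_k\xi^k$, where $0\le w_k\le C\epsilon(t)$ and $\sum w_k\le1$. For large $t$, at least $c/\epsilon(t)$ of the weights exceed $c\epsilon(t)$.

*Case $\rho<\frac12$.* Take the $\xi^k$ independent and identically distributed, bounded and centered, with positive third moment. Take $p=j=3$. Then $Eu^3\ge0$, with $Eu^3\ge c\epsilon^2$ for large $t$, and $\|u\|_{L^6}\le C\epsilon^{1/2}$. For $t<t'$, separating the part of $u(t')$ that is independent of $u(t)$ gives
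$$|\mathrm{Cov}(u(t)^3,u(t')^3)|\le C\epsilon(t)^3e^{-(\tau(t')-\tau(t))}.$$
By (3.13), $Ez_i\ge c\tau^i\epsilon^2$ and $\mathrm{Var}\,z_i\le C\tau^{2i-1}\epsilon^3$. Since $\tau\epsilon\to\infty$, Chebyshev's inequality gives (3.14).

*Case $\frac12\le\rho<\frac2{1+\gamma}$.* Let $L_k$, $k\in\mathbb Z$, be independent nonnegative integers with $P(L_k\ge l)=\frac12l^{-1-\gamma}$ for $l\ge1$. Let $\chi_i$ indicate that $i$ lies in some interval $[k,k+L_k)$, and put $\xi^i=\chi_i-E\chi_i$. An interval starting at or before $0$ reaches $\delta$ with probability $O(\delta^{-\gamma})$, so condition 1 holds. We have $0<E\chi_i<1$, and all covariances are nonnegative by Harris's inequality. So condition 2 holds.

Truncate the $L_k$ at $\ell=\lceil\epsilon(t)^{-1/2}\rceil$. This lowers $\chi$, changes its mean by $O(\ell^{-\gamma})=O(\epsilon^{1/2})$, and makes it $\ell$-dependent with the same mixing bound. Centered blocks of $\ell$ terms contribute $O(\epsilon^{1/2})$ each to $u(t)$, and their variances sum to $O(\epsilon)$. Apply Bernstein's inequality to the even and the odd blocks, and the Borel–Cantelli lemma at integer times. For each small $\eta>0$ we obtain, almost surely,
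$$u(t)\ge-C(\omega)\,\epsilon(t)^{\frac12-\eta}\quad\text{for all }t.$$

Choose $b\in(\frac\rho2,\frac1{1+\gamma})$, and $\eta$ with $b-\rho>-\rho(\frac12-\eta)$. Almost surely, for all large $t$, some $k\in[t/4,t/2]$ has $L_k\ge t^b$. On $[k+\frac12t^b,k+t^b]$ we then have $u\ge ct^{b-\rho}$, and this lasts for a slow time at least $ct^{b-\rho}$. If $j\ge p\rho/(1-\rho)$, formula (3.13) gives
$$z_i\ge\tau^{i-1}\Big(ct^{(b-\rho)(p+1)}-C(\omega)\,\tau\,\epsilon^{p(\frac12-\eta)}\Big).$$
Choose $p$ so large that the first term dominates, and then $j$ so large that $z_j\to\infty$. This proves (3.14). $\diamond$

## 4. An application to the selectivity of a BCM neuron

We take the rule of Bienenstock, Cooper and Munro (1982) in the form studied by Intrator (1990). Let $x_1,\dots,x_n$ be linearly independent patterns in $\mathbb R^n$, $n\ge2$. At time $t$ the neuron receives $x_{I(t)}$, where $P(I(t)=i)=p_i>0$. For a weight vector $m$, put $c_i=x_i\cdot m$, $\Theta=\sum p_ic_i^2$ and $\theta=\frac43\Theta$. The modification equation is
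$$\dot m=\epsilon(t)F_{I(t)}(m),\qquad F_i=\phi_ix_i,\qquad\phi_i=c_i(c_i-\theta).\tag{4.1}$$
This is (2.1) with $V_0=\sum p_iF_i$, and with $V_i=F_i-F_n$ and $\xi_i=1_{\{I=i\}}-p_i$ for $i<n$. We assume that $\xi$ satisfies conditions 1 and 2. It does, for example, when patterns are drawn independently on successive unit intervals.

### The averaged equation

Here $V_0=-\nabla\mathcal R$, where $\mathcal R=\frac13(\Theta^2-\sum p_ic_i^3)$. Its equilibria are as in Intrator and Cooper (1992). Besides $0$, there is one for each nonempty set $A$ of patterns, with $c_i=\theta=3/(4\sum_Ap_j)$ on $A$ and $c_i=0$ elsewhere. There the Hessian of $\mathcal R$ in the coordinates $c_i$ is the form
$$\theta\sum_{i\notin A}p_iv_i^2-\theta\sum_{i\in A}p_iv_i^2+\frac83\theta^2\Big(\sum_{i\in A}p_iv_i\Big)^2.$$
The *selective* states, with $|A|=1$, are local minima. If $|A|\ge2$, the form has a negative direction.

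### The random equation

All the $F_i$ vanish at every equilibrium. Results on avoiding saddles that require noise at the saddle (Pemantle, 1990) therefore do not apply. Pathwise arguments, as in Qiu et al. (2026), confine the bad initial points to a null set that depends on the noise. The diffusion lets us treat a given initial point.

**Theorem 4.1** In the setting above, suppose that $x_i\cdot x_j\ge0$ for all $i,j$, and that $\epsilon(t)=\epsilon_1t^{-\rho}$ with $\rho_*<\rho\le1$. Let $m(1)$ be any point at which all $\phi_i\ne0$ and some $c_i>0$. Then $m(t)$ converges almost surely to a selective state.

*Proof: Convergence.* For large $|m|$ we have $m\cdot F_i=c_i^2(c_i-\theta)\le0$, so $m$ stays in a ball $K$. On the intervals $[t_k,t_{k+1}]$ of Section 3, estimates (3.7) and (3.12) and the Borel–Cantelli lemma give
$$\max_{t_k\le t\le t_{k+1}}\Big|\int_{t_k}^t\xi\Big|=o(N_k)\quad\text{almost surely}.\tag{4.2}$$
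By integration by parts and Gronwall's inequality, $m$ is asymptotic to orbits of $V_0$ on every window of bounded slow time. A bounded path with this property converges to an equilibrium, if the flow has a strict Lyapunov function and finitely many equilibria (Benaïm, 1999, Section 6).

*The limit is not zero.* Suppose $m\to0$, and write $m=\sum y_ix_i$. Then $\sum\dot y_i=\epsilon c_I(c_I-\theta)$. On the $k$th interval $m$ changes by $o(|m|)$, and $\Theta\asymp|m|^2$. By (4.2), the increment of $\sum y_i$ over that interval is $(1+o(1))\int\epsilon\Theta\,dt$. Hence $\int^\infty\epsilon\theta\,dt<\infty$. While $M=\max c_j$ is positive, the sign condition on the patterns gives $\dot c_j\ge-C\epsilon\theta M$ for all $j$. So $M$ stays bounded away from zero, a contradiction.

*The noise brackets span along the solution.* Along any trajectory of a combination of the $F_i$, the pulled back vectors $U_j$ solve a linear system, by condition 4. Their rank is therefore constant, and it suffices to consider $m(1)$.

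Near this point $F_i=\phi_i\,\partial/\partial y_i$ is a frame, and the $V_i$, $i\ge1$, span the kernel of $\omega=\sum dy_i/\phi_i$. If the rank at $m(1)$ were $n-1$, it would be $n-1$ nearby. Then $\omega([F_i,F_j])=0$, so $d\omega=0$. This would give the identity of rational functions
$$\partial_{y_2}(1/\phi_1)=\partial_{y_1}(1/\phi_2).$$
Choose a point of the ellipsoid $c_1=\theta$ outside the four hyperplanes $c_1=0$, $c_2=0$, $c_1=c_2$ and $\partial_{y_2}(c_1-\theta)=0$. The left side has a pole there and the right side does not. Hence the rank is $n$.

*The limit is not a saddle.* Cut off the fields outside a neighborhood of $K$, and start (2.2) from $m(s)$. By the triangular system in Lemma 3.5, the time dependent noise brackets also span there. So $Y(s+1)$ has a density, by Hörmander's theorem for smooth time dependent coefficients (Cattiaux and Mesnager, 2002).

Consider the stochastic flow after $s+1$, over successive unit intervals of slow time. By the standard moment estimates for flows (Kunita, 1990), these diffeomorphisms differ in $C^1$ from the time one map of $V_0$ by $O(\epsilon^{1/2})$ in every $L^k$. They therefore converge to it almost surely.

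In a small ball about a saddle, all late maps thus preserve a cone of differences about the unstable subspace, and expand the unstable component by a fixed factor greater than one. Two points whose orbits stay in the ball cannot differ by a nonzero vector of that subspace. By Fubini's theorem such points form a null set, and so do their preimages at time $s+1$. The flow is independent of $Y(s+1)$, so $Y$ converges to a saddle with probability zero.

By Theorem 3.1, the probability that $m$ converges to a saddle is at most (3.2) with $T=\infty$. Let $s\to\infty$. $\diamond$

On the coupling event, (3.3) also gives $|m(t)-Y(t)|\le C\epsilon(t)^{1/2+c}|m(t)-m(\infty)|$. The diffusion thus reproduces the selected pattern, and also the rate and direction of approach to it.

## 5. Summary

For bounded noise with nonsingular asymptotic covariance and mixing rate $t^{-\gamma}$, $\gamma>1$, every analytic system (2.1) with gain $\epsilon_1t^{-\rho}$, $\rho_*<\rho\le1$, follows one path of the diffusion (2.2) until it leaves a given compact set. This holds with probability tending to one as the starting time grows, and without stability or ellipticity. For $0<\rho<\rho_*$ it fails already for polynomial systems. The boundary case $\rho=\rho_*$ is not decided here, and discrete time recursions are not treated.

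## References

J. M. Altschuler and S. Chewi, Shifted composition III: local error framework for KL divergence. arXiv:2412.17997 (2024).

I. Androulidakis and G. Skandalis, The holonomy groupoid of a singular foliation. *J. Reine Angew. Math.* 626 (2009).

M. Benaïm, Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer (1999).

H. Berbee, *Random Walks with Stationary Increments and Renewal Theory.* Math. Centre Tracts 112 (1979).

E. L. Bienenstock, L. N Cooper and P. W. Munro, Theory for the development of neuron selectivity. *J. Neurosci.* 2 (1982).

P. Cattiaux and L. Mesnager, Hypoelliptic non-homogeneous diffusions. *Probab. Theory Related Fields* 123 (2002).

A. M. Davie, KMT theory applied to approximations of SDE. *Stochastic Analysis and Applications 2014*, Springer (2014).

J. Dedecker, F. Merlevède and E. Rio, Quadratic transportation cost in the conditional central limit theorem for dependent sequences. *Ann. H. Lebesgue* 6 (2023).

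Y. Feng, T. Gao, L. Li, J.-G. Liu and Y. Lu, Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. *Commun. Math. Sci.* 18 (2020).

H. Föllmer, Time reversal on Wiener space. *Lecture Notes in Math.* 1158, Springer (1986).

J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4 (1967).

P. Friz and Y. Kifer, Almost sure diffusion approximation in averaging via rough paths theory. arXiv:2111.05390 (2021).

S. Geman, Some averaging and stability results for random differential equations. *SIAM J. Appl. Math.* 36 (1979).

S. Goldstein, Maximal coupling. *Z. Wahrsch. Verw. Gebiete* 46 (1979).

Y. Hafouta and J. Leppänen, Optimal CLT error bounds in the second order Wasserstein metric via Stein's method for weakly dependent sequences. arXiv:2610.30352 (2026).

M. Hairer, On Malliavin's proof of Hörmander's theorem. *Bull. Sci. Math.* 135 (2011).

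M. Hairer, J. C. Mattingly and M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149 (2011).

K. Hasselmann, Stochastic climate models, Part I. *Tellus* 28 (1976).

N. Intrator, An averaging result for random differential equations. Technical Report 54, Center for Neural Science, Brown University (1990).

N. Intrator and L. N Cooper, Objective function formulation of the BCM theory of visual cortical plasticity. *Neural Networks* 5 (1992).

R. Z. Khasminskii, On stochastic processes defined by differential equations with a small parameter. *Theory Probab. Appl.* 11 (1966).

Y. Kifer, $L^2$ diffusion approximation for slow motion in averaging. *Stoch. Dyn.* 3 (2003).

Y. Kifer, Some strong limit theorems in averaging. arXiv:2209.10364 (2022).

Y. Kifer, Limit theorems for signatures. arXiv:2306.13376 (2023).

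V. Konakov, D. Kucher and E. Mammen, Strong invariance principles for diffusions, Markov chains and their perturbations. arXiv:2606.11142 (2026).

H. Kunita, *Stochastic Flows and Stochastic Differential Equations.* Cambridge University Press (1990).

S. Kusuoka and D. Stroock, Applications of the Malliavin calculus, Part III. *J. Fac. Sci. Univ. Tokyo* 34 (1987).

R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18 (1990).

J. Qiu, B. Ma, A. Milzarek and J. Zhang, Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001 (2026).

E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes.* Springer (2017).

R. H. Terwiel, Projection operator method applied to stochastic linear differential equations. *Physica* 74 (1974).

L. Xie and X. Zhang, Uniform-in-time diffusion approximations for multiscale stochastic systems. arXiv:2604.00692 (2026).

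A. Zhai, A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170 (2018).
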